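# Orthonormal limits of polynomial minor subspace gradient flows

Claude

*Autonomous unpublished manuscript*

Abstract— **The minor subspace flow of Webers and Manton needs an upper bound on only the $p$th smallest eigenvalue of a symmetric matrix $C$, but its limit is not orthonormal. This paper determines when orthonormality can be restored. The flows considered are Euclidean gradient flows of polynomials in the entries of $X^TX, X^TCX,\ldots,X^TC^kX$, and the minor subspace is assumed to be unique. For $p\ge2$, an explicit cost function of degree 36 gives an exactly orthonormal basis from almost every initial condition, with no bound on the largest eigenvalue. A second one, of degree 66, needs no eigenvalue bound at all and gives a basis which is orthonormal to within any prescribed positive tolerance. That tolerance cannot be reduced to zero, whatever the degree, even if $C$ is known to be positive definite. For $p=1$, neither result has an analogue.**

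Keywords— **Eigenvalues and eigenfunctions, Exact penalty functions, Gradient flows, Signal subspaces, Stability analysis**

## I. INTRODUCTION

Subspace methods often require an orthonormal basis for the minor subspace of a symmetric matrix $C\in\mathbb{R}^{n\times n}$. If the eigenvalues of $C$ are $\lambda_1\le\dots\le\lambda_n$, this is the invariant subspace belonging to $\lambda_1,\dots,\lambda_p$. Oja's flow [1], applied to $\mu I-C$, finds such a basis provided $\mu>\lambda_n$.

Building on [2], Webers and Manton [3] studied the gradient flow on $\mathbb{R}^{n\times p}$ of

$$\frac12\operatorname{tr}\{X^TCX\}+\frac{\mu}{4}\|I-X^TX\|_F^2,\qquad \mu>0, \tag{1}$$

now also known as the trace-penalty function [4]. Its minima span the minor subspace under the much weaker condition $\mu>\lambda_p$. They are not orthonormal, however, since their squared singular values are $1-\lambda_i/\mu$. A separate orthogonalisation step is therefore proposed in [3].

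The standard polynomial with orthonormal minima is

$$\operatorname{tr}\{(2I-X^TX)\,X^T(C-\mu I)X\}, \tag{2}$$

which arose in electronic structure theory [5], [6] and in neural networks [7]. For $\mu>\lambda_n$, all its local minima are global [8]. For $\mu<\lambda_n$, it is unbounded below [9]. Its higher order versions need the same shift [10], and the smooth exact penalty function of [11] has a parameter whose guaranteed range depends on the norm of $C$. Orthonormality can also be enforced by matrix inversion, or by flows which are not Euclidean gradient flows [12]. Those approaches are outside the scope of this paper.

The question addressed here is how much must be known about $C$ for a polynomial cost function to deliver an orthonormal basis. The cost function may have any degree, but it may access $C$ only through the products $X^TC^jX$. Assuming $\lambda_p<\lambda_{p+1}$, the answer is as follows.

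| Known in advance | Exactly orthonormal limit | Orthonormal within a given $\varepsilon\in(0,1)$ |
|---|---|---|
| $\lambda_n<\mu$ | possible, by (2) | possible, by (2) |
| $\lambda_p<\mu$, as in [3] | possible if and only if $p\ge2$ | possible if and only if $p\ge2$ |
| $\lambda_1>0$, or nothing | impossible | possible if and only if $p\ge2$ |

The last two rows are the main result. It will also be shown that no cost function for the second row can be affine in $C$. Thus no choice of polynomial weights or penalties in (1) or (2) suffices. The new cost functions are quadratic in $C$, and so are optimal in this respect.

## II. COST FUNCTIONS

### A. Admissible cost functions

Three assumptions are in force.

A1. The integers $n,p$ satisfy $1\le p<n$, and $C$ is symmetric with $\lambda_p<\lambda_{p+1}$.

A2. A cost function has the form

$$f_C(X)=\Phi(X^TX,\,X^TCX,\dots,X^TC^kX), \tag{3}$$

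where $k$ is arbitrary and $\Phi$ is a real polynomial in the entries of its arguments. The polynomial $\Phi$ may depend on $n$, $p$, the tolerance and any given eigenvalue bounds, but not on $C$.

A3. The flow is $\dot X=-\operatorname{grad}f_C(X)$ on $\mathbb{R}^{n\times p}$ with the Euclidean inner product.

For $-\infty\le a<b\le c\le\infty$, let $\mathcal C(a,b,c)$ be the class of matrices satisfying A1 and

$$\lambda_1>a,\qquad\lambda_p<b,\qquad\lambda_n<c .$$

The class used in [3] is a dense subset of $\mathcal C(-\infty,\mu,\infty)$. The next definition adds a tolerance to Definition 1 of [3].

*Definition 1:* Let $0\le\varepsilon<1$. A cost function generates an *$\varepsilon$-orthonormal minor subspace flow* for a class $\mathcal C$ if the following hold for every $C\in\mathcal C$.

(1) Every solution exists for all positive time and has a limit $X_\infty$.

(2) For Lebesgue almost every initial condition, $X_\infty$ spans the minor subspace and $\|X_\infty^TX_\infty-I\|_F\le\varepsilon$.

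If $\varepsilon=0$, the flow is called *orthonormal*.

### B. Two new cost functions

Let $p\ge2$ until the end of Section IV. Split off the last column by writing $X=[X_1\ \ x]$, and put

$$s=\frac{\|X_1\|_F^2}{p-1},\qquad r=\|x\|^2 .$$

When $sr>0$, define

$$Y=\left[\,X_1/\sqrt s\ \ \ x/\sqrt r\,\right],\qquad T=Y^TY,\qquad e=\|T-I\|_F^2 .$$

Note that $T_{pp}=1$ and $\operatorname{tr}\{T\}=p$. The polynomial $\omega(t)=1+(t-1)^3$ is strictly increasing and vanishes at zero. Set

$$R=\frac{\operatorname{tr}\{C\,\omega(YY^T)\}}{(1+e)^2},\qquad E=\frac{e}{1+e},$$

and

$$d=s^2r(1+e),\quad y=(1+r)(s-1)^2,\quad h=d^2R,\quad g=d^2E. \tag{4}$$

*Lemma 1:* The functions $d,y,h,g$ extend to polynomials in the entries of $X^TX$ and $X^TCX$, of degrees $6,6,12,12$ in $X$. Only $h$ depends on $C$, and it does so linearly. Moreover, $d=0$ if and only if $sr=0$, and $|h|+|g|\le Md^2$ for a constant $M=M(C)$. Any set on which $d$ and $y$ are bounded is bounded.

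*Proof:* Expanding $e$ by blocks gives

$$d=s^2r+r\|X_1^TX_1-sI\|_F^2+2s\|X_1^Tx\|^2,\qquad g=d(d-s^2r).$$

Let $N=\operatorname{diag}\{s,\dots,s,r\}$ and $D=X^TX-N$. Since $\omega(t)=t\,(1-(t-1)+(t-1)^2)$,

$$h=s^4r^2\operatorname{tr}\{X^TCX\,(N^{-1}-N^{-1}DN^{-1}+N^{-1}DN^{-1}DN^{-1})\}.$$

The denominator $r^3$ does not occur because $D_{pp}=0$. Hence $h$ is a polynomial.

The bound on $|h|+|g|$ holds because $Y$ ranges over a compact set. Finally, $s\le1+\sqrt y$, while $r\le4d$ if $s\ge1/2$ and $r\le4y$ otherwise. □

The first cost function is

$$f_1=h+(hv-1)^2+(d-1)^2+y,\qquad v=d+y-1. \tag{5}$$

It is intended for matrices with $\lambda_p<0$. The case $\lambda_p<\mu$ is covered by substituting $C-\mu I$ for $C$, which preserves A2.

For the second cost function, fix $K\ge1$ and write

$$\delta=d-1,\qquad z=Ky,\qquad w=1-z+z^2h .$$

Then

$$f_2=d\delta^2(w^2+z+z^2-2)+z^2+100K^2\delta^4+K(1-2\delta+4\delta^2)\,g. \tag{6}$$

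Both functions are quadratic in $C$. Their degrees in $X$ are 36 and 66 for all $n$ and $p$, and their gradients require only one product $CX$.

Some ingredients are classical. The polynomial $\omega$ corresponds to a truncation of the series in [5]. The terms $-2hv+h^2v^2$ in (5) are modelled on exact augmented Lagrangians [13], and $y$ acts as a squared slack variable [14]. The point of the construction is that the relative scale of the two blocks of $X$ supplies this slack without any additional state. In (5), the slack removes the barrier which $h^2v^2$ would otherwise create between $d=0$ and $d=1$. In (6), it bounds the influence of $C$ at the relevant critical points.

*Lemma 2:* The sublevel sets of $f_1$ and $f_2$ are bounded for every symmetric $C$.

*Proof:* If $v\ge1$ then $h+(hv-1)^2\ge0$. This is clear for $h\ge0$, and for $h<0$ the square is at least $(1+|h|)^2$. Thus either $d+y<2$ or $f_1\ge(d-1)^2+y$.

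Since $g\ge0$ and $1-2\delta+4\delta^2>0$, also $f_2\ge z^2+100K^2\delta^4-2d\delta^2$.

In both cases $d$ and $y$ are bounded on sublevel sets, and Lemma 1 applies. □

## III. LOCAL STABILITY OF CRITICAL POINTS

A critical point will be called *second order* if its Hessian is positive semidefinite. Along any smooth curve through such a point, the cost has zero first derivative and nonnegative second derivative. Three kinds of curves will be used: those which rescale the blocks of $X$, those which rotate $X$, and those which move $T$ towards $I$.

*Lemma 3 (Rescaling):* Let $f=\Psi(d,y,h,g)$ for a polynomial $\Psi$ whose partial derivatives satisfy $\Psi_d(0,0,0,0)<0$ and $\Psi_y(0,y,0,0)>0$ for $y>0$. Then every second order critical point of $f$ has $d>0$ and

$$\Psi_y\ge0,\qquad y\Psi_y=0,\qquad d\Psi_d+2h\Psi_h+2g\Psi_g=0. \tag{7}$$

*Proof:* Suppose $d=0$. As $d$ is nonnegative, it vanishes there to second order, and $h$ and $g$ vanish to fourth order.

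If $y=0$, then $s=1$ and $x=0$. Replace $x$ by $\tau u$ for a unit vector $u$. Then $y$ remains zero and $d$ is a positive multiple of $\tau^2$. The second derivative of $f$ is negative, a contradiction.

If $y>0$, then $\operatorname{grad}f=\Psi_y\operatorname{grad}y$, so $\operatorname{grad}y=0$. Since $s\ne1$, this forces $X=0$. Varying $X_1$ alone keeps $d=h=g=0$ and gives $y=1-2s+s^2$. Again the second derivative of $f$ is negative. Hence $d>0$.

Now rescale the blocks so that $(s,r)$ becomes $(\tau,rs^2/\tau^2)$. This fixes $Y,d,h,g$, while

$$\frac{\mathrm dy}{\mathrm d\tau}=2(\tau-1)\left(1+\frac{rs^2}{\tau^3}\right).$$

If $s\ne1$, the first order condition gives $\Psi_y=0$. If $s=1$, then $y=0$ and the second order condition gives $\Psi_y\ge0$.

Finally, rescale $x$ alone. The derivatives of $d,h,g,y$ with respect to $\log r$ are $d$, $2h$, $2g$ and $ry/(1+r)$. Since $y\Psi_y=0$, the last equation in (7) follows. □

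The next lemma uses the familiar argument for weighted Rayleigh quotients [15].

*Lemma 4 (Rotation):* Suppose $d>0$ and $\Psi_h>0$ at a second order critical point of $\Psi(d,y,h,g)$. Then $Y$ has a singular value decomposition

$$Y=[u_1\ \cdots\ u_p]\operatorname{diag}\{\sigma_1,\dots,\sigma_p\}V^T \tag{8}$$

in which $Cu_i=\lambda_iu_i$ for $i=1,\dots,p$.

*Proof:* Multiplying $X$ on the left by an orthogonal matrix changes only $h$, which is a fixed positive multiple of $\operatorname{tr}\{C\omega(YY^T)\}$. The first order condition says that $C$ commutes with $\omega(YY^T)$. Since $\omega$ is injective, $C$ commutes with $YY^T$.

Choose an orthonormal basis with $Cu_i=\lambda_iu_i$ and $YY^Tu_i=\sigma_i^2u_i$. A rotation by $\tau$ in the plane of $u_i$ and $u_j$ changes the trace by

$$(\omega(\sigma_i^2)-\omega(\sigma_j^2))(\lambda_j-\lambda_i)\sin^2\tau .$$

Thus $\lambda_i<\lambda_j$ implies $\sigma_i\ge\sigma_j$. If $\sigma_j>0$ for some $j>p$, then A1 would give $Y$ rank at least $p+1$. So $\sigma_j=0$ for $j>p$, which yields (8). □

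*Lemma 5 (Orthogonalising curve):* Let $d=1$ and $y=0$ at $X$, and let $Y=U\operatorname{diag}\{\sigma_i\}V^T$ be any singular value decomposition with $U\in\mathbb{R}^{n\times p}$. There is a smooth curve passing through $X$ at $\tau=0$ on which $d=1$, $y=0$ and

$$Y_\tau Y_\tau^T=U\operatorname{diag}\{1+(1-\tau^2)(\sigma_i^2-1)\}U^T,\qquad e_\tau=(1-\tau^2)^2e .$$

*Proof:* Form $Y_\tau$ by replacing each positive $\sigma_i$ by $(\sigma_i^2+\tau^2(1-\sigma_i^2))^{1/2}$ and each zero $\sigma_i$ by $\tau$. Then $Y_\tau^TY_\tau=(1-\tau^2)T+\tau^2I$ has trace $p$ and last diagonal entry one, so both blocks of $Y_\tau$ are normalised.

Dividing the last column of $Y_\tau$ by $\sqrt{1+e_\tau}$ gives a curve with $s=1$ and $d=1$. It passes through $X$, because $s=1$ and $r=1/(1+e)$ there. □

The second order critical points of both cost functions can now be located.

*Proposition 1 (Critical points of $f_1$):* If $\lambda_p<0$, the second order critical points of $f_1$ are exactly the orthonormal bases of the minor subspace. All of them are global minima.

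*Proof:* Put $\theta=2h(hv-1)$. The partial derivatives of (5) are

$$\Psi_d=\theta+2(d-1),\qquad\Psi_y=\theta+1,\qquad\Psi_h=1-2v+2hv^2 .$$

Lemma 3 applies. At a second order critical point it gives $d>0$, hence $v>-1$, and

$$(d+2v)\theta+2d(d-1)+2h=0. \tag{9}$$

The first step is to prove that

$$(d,y)\neq(1,0)\quad\Longrightarrow\quad h>0\ \text{ and }\ v\le1/2. \tag{10}$$

Assume $y>0$. Then $\theta=-1$, so $h\ne0$ and

$$v=\frac1h-\frac1{2h^2}\le\frac12 .$$

If $h<0$, then $-1<v<1/h<0$, which gives $h<-1$ and $d<1$. But then (9) gives $2h=d+2v+2d(1-d)>-2$, a contradiction.

Next assume $y=0$ and $d\ne1$, so that $v=d-1\neq0$. Dividing (9) by $2v$ gives

$$(1+3v)h^2-3h+d=0. \tag{11}$$

The discriminant $9-4(1+3v)(1+v)$ is negative for $v>1/2$, so $v\le1/2$. If $h\le0$, then $(1+3v)h^2=3h-d<0$. Together with $1+3v>-2$, this implies

$$d<1\quad\text{and}\quad h<-3/2. \tag{12}$$

By (11), $\theta=-\frac23(h^2+d)<-1$, contradicting $\Psi_y\ge0$. This proves (10).

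If $(d,y)=(1,0)$ then $\Psi_h=1$, and otherwise (10) gives $\Psi_h>0$. Lemma 4 therefore applies and shows that

$$R=(1+e)^{-2}\sum_{i=1}^p\lambda_i\,\omega(\sigma_i^2)<0 .$$

Hence $h<0$, and (10) forces $(d,y)=(1,0)$.

Apply Lemma 5 to the decomposition (8), and write $\gamma_i=\sigma_i^2-1\ge-1$. On the resulting curve $f_1=1+R$. Its derivative with respect to $\tau^2$ at zero is

$$\frac1{(1+e)^3}\sum_{i=1}^p\lambda_i\left[e(4+\gamma_i^3)-3\gamma_i^3\right]. \tag{13}$$

Suppose $e>0$. The bracket is clearly positive when $\gamma_i\le0$. When $\gamma_i>0$, the inequality $e\ge\gamma_i^2$ bounds it below by

$$\gamma_i^2(\gamma_i^3-3\gamma_i+4)=\gamma_i^2\left((\gamma_i-1)^2(\gamma_i+2)+2\right)>0 .$$

Thus (13) is negative, which is impossible. So $e=0$ and $s=r=1$, and $X=Y$ is an orthonormal basis of the minor subspace.

Conversely, $f_1$ takes the value $1+\lambda_1+\dots+\lambda_p$ at every such basis, and a global minimum exists by Lemma 2. □

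*Proposition 2 (Critical points of $f_2$):* Let $0<\varepsilon<1$. There is a $K$, depending only on $p$ and $\varepsilon$, with the following property. For every $C$ satisfying A1, every second order critical point of $f_2$ spans the minor subspace and satisfies $\|X^TX-I\|_F\le\varepsilon$.

*Proof:* Here $\Psi_d(0,0,0,0)=-1-400K^2$ and $\Psi_y(0,y,0,0)=2K^2y$. Lemma 3 therefore applies, with

$$\Psi_y/K=d\delta^2\left[2w(2zh-1)+1+2z\right]+2z. \tag{14}$$

Suppose $\delta=0$. Then $y\Psi_y=0$ gives $y=0$. On the curve of Lemma 5, $f_2=Ke_\tau/(1+e_\tau)$, so the second order condition forces $e=0$. Rescaling $x$ now keeps $y=g=0$ and gives $f_2=-d\delta^2+100K^2\delta^4$. This has a negative second derivative at $\delta=0$. Hence $\delta\ne0$.

If $z=0$, then (14) equals $-d\delta^2<0$, contrary to (7). So $z>0$ and (14) vanishes. Multiplying it by $z/(d\delta^2)$ and substituting $z^2h=w-1+z$ gives

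$$3w^2+z^2+(w+z)^2+z+\frac{2z^2}{d\delta^2}=4w .$$

In particular $z^2<4w-3w^2\le4/3$. Whatever the matrix $C$, it follows that

$$0<w<4/3,\qquad 0<z<4/3. \tag{15}$$

Thus $\Psi_h=2d\delta^2wz^2>0$. By Lemma 4, the columns of $X$ lie in the minor subspace.

Let $\psi=w^2+z+z^2$. Dividing the last equation of (7) by $d\delta$ gives

$$(2+3\delta)(\psi-2)+4\delta w(w-1+z)+400K^2\delta^2+KE(2+18\delta+16\delta^2)=0 .$$

By (15), $0<\psi<5$ and $|4w(w-1+z)|<9$. Since $0\le E<1$ and $K\ge1$,

$$2KE+400K^2\delta^2\le4+36K|\delta|\le5+324K^2\delta^2 .$$

Therefore $E\le3/K$ and $|d-1|\le1/K$, while $y\le2/K$ by (15).

As $K\to\infty$, these bounds force $T\to I$, $s\to1$ and $r=d/(s^2(1+e))\to1$, uniformly in $C$ and $n$. Hence $X^TX=N^{1/2}TN^{1/2}$ is within $\varepsilon$ of $I$ for large $K$. Since $\varepsilon<1$, $X$ then has full rank. □

## IV. MINOR SUBSPACE FLOWS

Three published results connect critical points with the behaviour of a flow.

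G1. A bounded solution of a real analytic gradient flow converges to a single critical point [16].

G2. A local minimum of a real analytic function is a Lyapunov stable equilibrium of its negative gradient flow [17].

G3. Let a $C^1$ map of a Euclidean space into itself have an invertible derivative everywhere. Call a fixed point unstable if the derivative there has an eigenvalue of modulus greater than one. The points whose iterates converge to an unstable fixed point form a set of measure zero [18].

*Theorem 1:* Let $p\ge2$.

(a) For any real $\mu$, the function (5) applied to $C-\mu I$ generates an orthonormal minor subspace flow for $\mathcal C(-\infty,\mu,\infty)$. Almost every solution converges exponentially.

(b) For $0<\varepsilon<1$ and $K$ as in Proposition 2, the function (6) generates an $\varepsilon$-orthonormal minor subspace flow for all matrices satisfying A1.

*Proof:* By Lemma 2 and G1, every solution exists for all positive time and converges. The time-one map is smooth with invertible derivative, and at a critical point this derivative is the exponential of the negative Hessian. By G3, almost every limit is a second order critical point. Propositions 1 and 2 now give everything except the rate.

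For the rate, take $\mu=0$ and put $\rho=-(\lambda_1+\dots+\lambda_p)>0$. Near a minimum, the column space of $X$ has a basis $u_i+\sum_{j>p}\xi_{ji}u_j$, $i=1,\dots,p$, and $X^TX$ is smoothly parametrised by $(T,s,d)$. Thus $(\xi,T-I,s-1,d-1)$ are coordinates transverse to the manifold of minima.

The polar decomposition $Y=QT^{1/2}$ gives

$$\operatorname{tr}\{C\omega(YY^T)\}=\operatorname{tr}\{Q^TCQ\,(I+(T-I)^3)\}.$$

Consequently, up to terms of third order,

$$\begin{aligned}f_1-\min f_1={}&\sum_{i\le p<j}(\lambda_j-\lambda_i)\xi_{ji}^2+2\rho\|T-I\|_F^2\\&+2(1+2\rho)(s-1)^2+(\rho^2+3\rho+1)(d-1)^2 .\end{aligned}$$

This form is positive definite. The minima therefore form a compact nondegenerate critical manifold in the sense of Morse and Bott, and convergence to it is exponential. □

## V. LIMITS TO FURTHER GENERALISATION

In this section $p\ge1$, and $f_C$ is any cost function (3) which generates an $\varepsilon$-orthonormal minor subspace flow for $\mathcal C(a,b,c)$. Definition 1 will be invoked only for matrices whose eigenvalues are distinct and different from $b$. The results therefore also hold under the genericity assumptions of [3].

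For $\ell\in\mathbb{R}^p$ and $L=\operatorname{diag}\{\ell\}$, define

$$F(\ell)=\min\left\{\Phi(A^TA,A^TLA,\dots,A^TL^kA):A\in\mathbb{R}^{p\times p},\ \|A^TA-I\|_F\le\varepsilon\right\}.$$

The minimum is over a compact set of invertible matrices, so $F$ is continuous. Also put

$$m(t)=F(t,\dots,t),\qquad\phi(S,t)=\Phi(S,tS,\dots,t^kS).$$

*Lemma 6:* For every $C$ in the closure of $\mathcal C(a,b,c)$ and every $X$,

$$f_C(X)\ge F(\lambda_1,\dots,\lambda_p). \tag{16}$$

On $(a,b)$, the function $m$ is strictly increasing and satisfies $m(t)\le\Phi(0)$.

*Proof:* Let $C$ be a generic member of the class. Let $\mathcal T$ be the compact set of matrices which span its minor subspace and satisfy the tolerance. The minimum of $f_C$ on $\mathcal T$ is $F(\lambda_1,\dots,\lambda_p)$.

A dense set of initial conditions has limits in $\mathcal T$, and the cost does not increase along solutions. This gives (16), which extends to the closure by continuity. Taking $C=tI$ and $X=0$ gives $m(t)\le\Phi(0)$.

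By G2, every global minimum lies in $\mathcal T$, since otherwise an open set of solutions would stay away from $\mathcal T$.

Given $a<\ell_1<\dots<\ell_{p+1}<b$, choose a generic $C$ in the class with these as its smallest eigenvalues. The value $F(\ell_2,\dots,\ell_{p+1})$ is taken by $f_C$ at a matrix spanning an invariant subspace other than the minor one. Hence

$$F(\ell_1,\dots,\ell_p)<F(\ell_2,\dots,\ell_{p+1}).$$

Repeating this $p$ times shows that $F(\ell)<F(\ell')$ for any strictly increasing lists in $(a,b)$ with $\ell_p<\ell'_1$. For $t<t'$ in $(a,b)$, fix two such lists inside $(t,t')$. Approximating the constant lists by strictly increasing ones gives $m(t)\le F(\ell)<F(\ell')\le m(t')$. □

The first consequence is that the tolerance in Theorem 1(b) cannot be zero.

*Theorem 2:* No cost function (3) generates an orthonormal minor subspace flow for $\mathcal C(a,\infty,\infty)$, for any $a$ and any $p$.

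*Proof:* If $\varepsilon=0$, then $m(t)=\phi(I,t)$ is a polynomial. By Lemma 6 it is strictly increasing and bounded above on $(a,\infty)$, which is impossible. □

The restriction $p\ge2$ in Theorem 1 is also necessary.

*Theorem 3:* Let $p=1$ and $0\le\varepsilon<1$. If $a=-\infty$ or $b=\infty$, no cost function (3) generates an $\varepsilon$-orthonormal minor subspace flow for $\mathcal C(a,b,\infty)$.

*Proof:* Write $\phi(r,t)=t^\nu q(r)+{}$terms of lower degree in $t$, where $q$ is a nonzero polynomial. Since $m$ is not constant, $\nu\ge1$. Since $\phi(0,t)=\Phi(0)$, it follows that $q(0)=0$.

Fix $t_0\in(a,b)$. For $t>t_0$, apply (16) to $C=\operatorname{diag}\{t_0,t,\dots,t\}$ and a multiple of the second basis vector. This gives $\phi(r,t)\ge m(t_0)$. Letting $t\to\infty$ shows that

$$q(r)\ge0\quad\text{for all }r\ge0. \tag{17}$$

Next, fix $t\in(a,b)$. Suppose $\phi(r_1,t)<\phi(r_2,t)$, where either $0\le r_1<r_2<1-\varepsilon$ or $1+\varepsilon<r_2<r_1$. Take a generic $C$ in the class sufficiently close to $tI$. Then $f_C$ is smaller near the set $\|x\|^2=r_1$ than anywhere on the sphere $\|x\|^2=r_2$. An open set of solutions therefore never crosses that sphere, and their limits violate the tolerance.

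It follows that $\phi(\cdot,t)$ is nonincreasing on $[0,1-\varepsilon)$ and nondecreasing on $(1+\varepsilon,\infty)$. Divide by $|t|^\nu$ and let $t$ tend to an infinite endpoint of $(a,b)$. Then either $q$ or $-q$ has both monotonicity properties.

If $q$ has them, then $q(0)=0$ and (17) make $q$ vanish on $[0,1-\varepsilon)$. If $-q$ has them, then (17) makes $q$ bounded on $(1+\varepsilon,\infty)$, so $q$ is constant. Either way $q$ is the zero polynomial, a contradiction. □

The cost function (1) is affine in $C$ and quartic in $X$. When $n\ge2p$, either property alone already forces the loss of orthonormality noted in [3].

*Proposition 3:* Suppose a cost function (3) generates an $\varepsilon$-orthonormal minor subspace flow for $\mathcal C(-\infty,\mu,\infty)$, where $0\le\varepsilon<1$. Then it is not affine in $C$. If $\varepsilon=0$ and $n\ge2p$, its degree in $X$ exceeds four.

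*Proof:* Suppose $f_C(X)=f_0(X)+\operatorname{tr}\{CP(X)\}$ with $P$ a symmetric polynomial matrix. By (3), $P(0)=0$.

Apply (16) to $C=tI+\tau uu^T$, with $t<\mu$ and $\tau\ge0$. Its right side is $m(t)$, so letting $\tau\to\infty$ shows that $P(X)$ is positive semidefinite.

Now take $\tau=0$. Since $m(t)$ is the minimum of $f_{tI}$ over a fixed compact set, there is a constant $M$ such that

$$f_0(X)+t\operatorname{tr}\{P(X)\}\ge m(t)\ge-M(1+|t|).$$

Letting $t\to-\infty$ gives $\operatorname{tr}\{P(X)\}\le M$. Thus $P$ is a bounded polynomial, so $P=0$. Then $m$ is constant, contradicting Lemma 6.

Next suppose $\varepsilon=0$, $n\ge2p$ and the degree is at most four. Then $\phi(rI,t)$ has degree at most two in $r$ and equals $\Phi(0)$ at $r=0$. For $t<\mu$, (16) shows that it is minimised over $r\ge0$ at $r=1$. Hence

$$\phi(rI,t)=\Phi(0)+(m(t)-\Phi(0))\,r(2-r).$$

Both sides are polynomials, so this holds for all $t$.

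Fix $t_0<\mu$. For $t>t_0$, apply (16) to $C=\operatorname{diag}\{t_0I_p,tI_{n-p}\}$, with the columns of $X$ in the second eigenspace. This gives $\phi(rI,t)\ge m(t_0)$. The choices $r=1$ and $r=3$ bound $m(t)$ from below and from above as $t\to\infty$. The polynomial $m$ is therefore constant, again contradicting Lemma 6. □

## VI. RELATION BETWEEN EIGENVALUE BOUNDS AND ORTHONORMALITY

The preceding results, together with two cases for $p=1$, settle the question for every class $\mathcal C(a,b,c)$.

*Theorem 4:* Assume A1–A3.

(a) An orthonormal minor subspace flow for $\mathcal C(a,b,c)$ exists if and only if $b<\infty$ and at least one of $p\ge2$, $a>-\infty$, $c<\infty$ holds.

(b) For $0<\varepsilon<1$, an $\varepsilon$-orthonormal minor subspace flow for $\mathcal C(a,b,c)$ exists if and only if $p\ge2$ or the condition in (a) holds.

*Proof:* Necessity follows from Theorems 2 and 3, and sufficiency for $p\ge2$ from Theorem 1. Let $p=1$.

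If $c<\infty$, use (2) with $\mu=c$. Its sublevel sets are bounded and its Hessian at the origin is negative definite. Elsewhere, its radial derivative vanishes only at $\|x\|=1$. The argument of Lemma 4 shows that its second order critical points are unit eigenvectors for $\lambda_1$.

If $a$ and $b$ are finite, shift and scale $C$ so that $a=-1$ and $b=0$. Use (5) with

$$d=\|x\|^2,\qquad y=0,\qquad h=\|x\|^2\,x^TCx .$$

The sublevel sets are bounded as in Lemma 2, and the Hessian at the origin is negative definite. Rescaling $x$ gives (9) at every other critical point.

For $y=0$, the proof of (10) used $\Psi_y\ge0$ only to exclude (12). Here (12) is excluded by $h>-d^2$, so (10) still holds. As before, $\Psi_h>0$, so a second order critical point is an eigenvector for $\lambda_1$. Then $h<0$ and $d=1$.

In both cases, G1 and G3 complete the proof. □

## VII. CONCLUSION

For $p\ge2$, the upper bound on $\lambda_p$ used by Webers and Manton is enough for a polynomial gradient flow to converge to an exactly orthonormal basis of the minor subspace. Without any eigenvalue bound, every positive tolerance can be met but zero tolerance cannot. For $p=1$ both improvements are impossible. The impossibility results concern Euclidean gradient flows of cost functions of the form (3).

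The new cost functions have the least possible degree in $C$. No claim is made about their numerical efficiency, and the least possible degree in $X$ is left open.
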